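\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Sensitivity Analysis of Individual Treatment Effects:\\
An Anchored Conformal Inference Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct prediction sets for counterfactuals that are valid in finite
samples under the marginal sensitivity model and asymptotically as small as
any valid sets can be. The robust conformal procedures of \citet{JRC} are
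valid in this model, but their sets can be too large by an arbitrary factor,
and the construction of a sharp procedure was left open.

We first find the exact worst-case coverage of their marginal procedure, which
replaces the error term in their main theorem by the smallest possible one. We
then introduce \emph{anchored conformal inference}, which calibrates on the
covariates of both treatment arms. It has coverage at least $1-\alpha$ at every
sample size under their hypothesis, namely that the supplied bounds contain the
likelihood ratio. Under overlap, and with consistent estimates of the
propensity score and the outcome density, its worst-case coverage tends to
$1-\alpha$ for any continuous score. With a suitable score, its size tends to
an explicit lower bound obeyed by all valid procedures, at a rate that is in
general unimprovable. The results carry over to the individual treatment
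effect (ITE) of a unit with one observed outcome.
\end{abstract}

\section{Introduction}

To predict the effect of a treatment on one individual, we must predict an
outcome that is never observed. \citet{LC} showed that weighted conformal
inference \citep{TBCR} does this reliably when all confounders are measured.
\citet{JRC}, henceforth JRC, and \citet{Yin} extended the method to hidden
confounding of strength at most $\Gamma$. JRC summarize the evidence about a
unit by its \emph{$\Gamma$-value}, the strength at which the prediction set for
its ITE first meets the null. A set that is wider than necessary understates
this evidence. We therefore ask how small a valid set can be, and whether the
smallest size is compatible with a finite-sample guarantee.

\subsection{An example}\label{sec:example}

Suppose the propensity score is $1/2$ and we wish to predict the treated
outcome of a control unit. The covariates split the population into a noisy
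group of mass $\alpha$, where treated outcomes are uniform on $[0,1]$, and a
quiet group, where they are uniform on $[0,b]$. Confounding of finite strength
cannot change a support, so the interval $[0,b]$ has coverage at least
$1-\alpha$.

The marginal procedure of JRC protects against every target law whose
likelihood ratio lies in $[1/\Gamma,\Gamma]$. One such law raises the mass of
the noisy group to $\alpha'=\min\{\Gamma\alpha,\,1-(1-\alpha)/\Gamma\}$. The
procedure must then cover a fraction $1-\alpha/\alpha'$ of that group, so its
expected length is at least $\alpha(1-\alpha/\alpha')$, whatever the score and
the sample size. Their probably approximately correct (PAC) procedure obeys
the same bound with probability $1-\delta$. For each $\Gamma>1$, the ratio of
this bound to $b$ diverges as $b\to0$.

The law responsible for the loss is ruled out by the data, because the
covariates of the controls are observed. Our task is to use this information
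without assuming that any conditional distribution is well estimated.

\subsection{Problem setup}

Units $(X,T,Y(0),Y(1))$ are drawn i.i.d.\ from a super-population $\PP$, with
covariates and outcomes in standard Borel spaces $\cX$ and $\cY$. We observe
$X$, the treatment $T\in\{0,1\}$ and $Y(T)$. We predict $Y:=Y(1)$; exchanging
the arms gives the results for $Y(0)$. Membership of the target population is
indicated by $S$, where either $S=1-T$ (the controls) or $S=1$ (everyone). Let
$s=\PP(S=1)$, and let $P$ and $Q$ be the laws of $(X,Y)$ given $T=1$ and given
$S=1$. Assume $0<\PP(T=1\mid X,Y)<1$ almost surely, and put
\[
w(x,y)=\frac{\PP(S=1\mid x,y)}{\PP(T=1\mid x,y)},\qquad
f(x)=\frac{\PP(S=1\mid x)}{\PP(T=1\mid x)},\qquad
\av{h}=\frac{\EE[T\,h(X,Y)]}{s}.
\]
Thus $\av{\cdot}$ is a constant multiple of $\EE_P$, the weight $w$ is
proportional to $dQ/dP$, and
\begin{equation}\label{eq:basic}
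\EE_Q[h]=\av{wh},\qquad \EE_P[w\mid X]=f(X).
\end{equation}
The observed data identify $f$ but not $w$. We write $a_+=\max(a,0)$ and
$a_-=\max(-a,0)$, denote the median of three numbers by $\med$, and fix
$\alpha\in(0,1)$. Thresholds range over $[-\infty,\infty]$, with
$\inf\emptyset=\infty$.

\subsection{Sensitivity models}\label{sec:model}

The marginal sensitivity model \citep{Tan} posits a confounder $U$ such that
$T$ is independent of the potential outcomes given $(X,U)$, and such that
conditioning on $U$ changes the odds of treatment given $X$ by a factor of at
most $\Gamma$. Let $e(x)=\PP(T=1\mid x)$ and $o=(1-e)/e$. Set $\iota=0$ if
$S=1-T$ and $\iota=1$ if $S=1$, so that $f=\iota+o$. Since $\PP(T=1\mid X,Y)$
is a conditional average of $\PP(T=1\mid X,U)$, the model implies
\begin{equation}\label{eq:band}
\ell(x)\le w(x,y)\le u(x),\qquad \ell=\iota+o/\Gamma,\quad u=\iota+\Gamma o.
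\end{equation}
Everything below also holds for an arbitrary band with
$\iota<\ell\le f\le u<\infty$. The \emph{identification set} is
\[
\cI=\big\{Q':\ \EE_{Q'}[h]=\av{w'h}\text{ for some $w'$ with }
\ell\le w'\le u,\ \EE_P[w'\mid X]=f\big\}.
\]
As JRC show, each $Q'\in\cI$ is the target law of a super-population that
satisfies the model and generates the same observed data. Indeed, give $Y$,
conditional on $X$ and $T=0$, the density $(w'-\iota)/o$ relative to
$P_{Y\mid X}$. Then make $Y(0)$ independent of $(T,Y)$ given $X$, and take $U=Y$.

\subsection{Prediction sets for counterfactuals}

The main theorem of JRC says that their procedure, run with estimated bounds
$\hat\ell$ and $\hat u$, has coverage at least $1-\alpha-\hat\Delta$. The error
$\hat\Delta$, recalled in \eqref{eq:oldgap}, vanishes if
$\hat\ell\le w\le\hat u$. We strengthen this in three ways.
\begin{enumerate}
\item \emph{The exact error.} For their procedure, $\hat\Delta$ can be replaced
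by an explicit $\Delta^*\le\hat\Delta$, which is the exact worst case over
scores and sample sizes (Theorem~\ref{thm:exact}).
\item \emph{Validity with sharpness.} A new procedure has coverage at least
$1-\alpha$ for every $n$ whenever $\hat\ell\le w\le\hat u$
(Theorem~\ref{thm:valid}). Its worst-case coverage over $\cI$ tends to
$1-\alpha$ when its inputs are consistent (Theorem~\ref{thm:sharp}(a)). A PAC
version has the same property. This supplies the sharp procedure that JRC leave
open in their Section~4.3.2.
\item \emph{Optimal size.} Every valid procedure, conformal or not, has
expected size at least an explicit number $\Lambda(1-\alpha)$
(Theorem~\ref{thm:lower}). Ours attains it in the limit without smoothness or
margin conditions (Theorem~\ref{thm:sharp}(b)), and Proposition~\ref{prop:rate}
exhibits H\"older classes on which it does so at the minimax rate.
\end{enumerate}

\subsection{Related work}

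The closest results are those of JRC and \citet{Yin}, whose marginal procedures
coincide. The latter also propose a sharper variant, for which we know of no
finite-sample coverage or optimality theorem. \citet{AR} treat conditional
shifts bounded in $f$-divergence by raising the nominal level. For monotone
sample selection, \citet{Lee} obtains a minimax cutoff over a class that leaves
the target covariate law free, and notes that it may be conservative given the
full observed law.

Sharp bounds on \emph{means} in the marginal sensitivity model are due to
\citet{DG}. \citet{DGK} use a dual form that remains asymptotically valid when
a conditional quantile is misspecified, and \citet{JLS} develop this use of
weak duality more generally. Our anchor is that dual variable, applied to the
miscoverage indicator. We calibrate it by the exchangeability argument of
conformal risk control \citep{CRC}. That argument needs a threshold at which
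every loss is below the target, and our loss has none. We overcome this by
combining a new accounting of the uninformative outputs with the moment bound
of \citet{Scarf}.

Without confounding, density level sets are the smallest prediction sets
\citep{SLW}. \citet{Li} proves finite-sample optimality under a known covariate
shift, and \citet{YJ} treat finitely many observed distributions. Our target
instead ranges over an infinite family of unobserved laws. At each covariate
value, our least favorable density has the clipped form familiar from robust
testing in density bands \citep{HS,Kassam}.

\subsection{Outline of the paper}

\begin{itemize}
\item Section~\ref{sec:valid} analyzes the procedure of JRC, introduces the
anchored procedure and gives its coverage guarantee.
\item Section~\ref{sec:sharp} finds the smallest achievable size and shows how
to attain it.
\item Section~\ref{sec:ite} applies the results to ITEs and $\Gamma$-values.
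\end{itemize}
Proofs are collected in Appendix~\ref{app}.

\section{Anchored conformal inference}\label{sec:valid}

In this section the score $V:\cX\times\cY\to\mathbb R$ and the bounds
$0<\hat\ell(x)\le\hat u(x)<\infty$ are fixed. They may have been fitted on
independent data, on which we condition. We measure the failure of the bounds by
\[
A=\av{(\hat\ell-w)_+},\qquad B=\av{(w-\hat u)_+}.
\]

\subsection{Warm up: robust weighted conformal inference}

In this subsection $Q\ll P$ may be any two laws, with $w$ a positive multiple of
$dQ/dP$ and $\av h=\EE_P[h]/\EE_P[w]$. Given $n$ i.i.d.\ draws from $P$ with
scores $V_i$, set
\[
J_i(t)=(1-\alpha)\hat u(X_i)\ind\{V_i>t\}-\alpha\hat\ell(X_i)\ind\{V_i\le t\}.
\]
After clearing denominators, Algorithm~1 of JRC outputs
\[
\hat C^{\rm JRC}(x)=\{y:V(x,y)\le\hat t(x)\},\qquad
\hat t(x)=\inf\Big\{t:\sum_{i=1}^nJ_i(t)+(1-\alpha)\hat u(x)\le0\Big\}.
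\]
They prove coverage $1-\alpha-\hat\Delta$ with
\begin{equation}\label{eq:oldgap}
\hat\Delta=\|1/\hat\ell\|_{r'}\Big(\|(\hat\ell-w)_+\|_r+\|(w-\hat u)_+\|_r
+\tfrac1n\big\|(dQ/dP)^{1/r}(w-\hat u)_+\big\|_r\Big),
\end{equation}
where the norms are under $P$ and $1/r+1/r'=1$.

\begin{theorem}\label{thm:exact}
Define
\[
\Delta^*=\inf_{a\ge0}\av{\max\{\alpha(a\hat\ell-w),\ (1-\alpha)(w-a\hat u)\}}.
\]
\begin{enumerate}
\item[(a)] For every $V$ and $n$, the set $\hat C^{\rm JRC}$ covers an
independent draw from $Q$ with probability at least $1-\alpha-\Delta^*$.
\item[(b)] We always have $\Delta^*\le\hat\Delta$. If $\av{\hat\ell}<\infty$, then
\[
\Delta^*\le\frac{\max(A,B)}{\max(1,\av{\hat\ell})}
\le\frac{A+B}{\av{\hat\ell}}\le\hat\Delta.
\]
\item[(c)] If $P$ has no atoms and $\av{\hat u}<\infty$, the infimum of the
coverage over $V$ and $n$ equals $1-\alpha-\Delta^*$.
\end{enumerate}
\end{theorem}

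The proof is in Appendix~\ref{app:exact}. No moment of $1/\hat\ell$ is needed.
The integrand is also signed, so slack in one region offsets violations in
another. In particular, if the bounds hold and both are strict on a set of
positive probability, then $\Delta^*<0$ and the procedure overcovers for every
score.

\subsection{The procedure}

The calibration fold now consists of $n$ units from both arms. Fix a function
$g:\cX\to[0,1]$, which we call the \emph{anchor}. If $\psi(x,y)$ indicates
miscoverage, then
\[
\psi-\alpha=(g-\alpha)+(1-g)\psi-g(1-\psi).
\]
The first term depends only on $x$, so it can be averaged over the target units
themselves. The other two have known signs, so they can be bounded on the
treated units using $\hat u$ and $\hat\ell$. This gives an observable loss for a
unit $Z=(X,T,Y)$:
\begin{equation}\label{eq:loss}
L(Z;t,g)=S\,(g-\alpha)+T\big[(1-g)\,\hat u\,\ind\{V>t\}
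-g\,\hat\ell\,\ind\{V\le t\}\big],
\end{equation}
where $g,\hat\ell,\hat u$ are evaluated at $X$ and $V$ at $(X,Y)$. The loss is
nonincreasing in $t$. For $g\equiv\alpha$ the first term disappears and we
recover $J_i(t)$ on the treated units. Up to the additive correction in
\eqref{eq:threshold}, the procedure of JRC is thus the case of one particular
constant anchor.

\begin{algorithm}[ht]
\caption{Anchored conformal prediction}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Calibration units $Z_1,\dots,Z_n$, bounds $\hat\ell,\hat u$, score $V$,
anchor $g$, finite constant $K\ge\sup_x g(x)\hat\ell(x)$, level $\alpha$, test
covariate $x$.
\STATE Set $c=(1+K)/(4\alpha)$.
\STATE Sort the treated scores and find
\begin{equation}\label{eq:threshold}
\hat t(x)=\inf\Big\{t:\sum_{i=1}^nL(Z_i;t,g)+1+\hat u(x)+c\le0\Big\}.
\end{equation}
\ENSURE $\hat C(x)=\{y:V(x,y)\le\hat t(x)\}$.
\end{algorithmic}
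\end{algorithm}

The bound $K$ restricts only the choice of anchor, since we may set $g=0$
wherever $\hat\ell>K$. The correction $1+\hat u(x)+c$ does not grow with $n$,
whereas a concentration inequality would require one of order $\sqrt n$.

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:valid}
Let $Z_1,\dots,Z_{n+1}$ be i.i.d. For every $n$, score and anchor, the output of
Algorithm~\ref{alg:main} obeys
\[
\PP\big(Y_{n+1}\in\hat C(X_{n+1})\mid S_{n+1}=1\big)\ge1-\alpha-\Delta_g,
\qquad
\Delta_g=\Big(\av{\max\{g(\hat\ell-w),\ (1-g)(w-\hat u)\}}\Big)_+.
\]
In particular, coverage is at least $1-\alpha$ if $\hat\ell\le w\le\hat u$
almost surely.
\end{theorem}

By Theorem~\ref{thm:exact}(b), $\Delta_g\le A+B\le\av{\hat\ell}\hat\Delta$. Hence
$\Delta_g\le\hat\Delta$ for all anchors as soon as $\av{\hat\ell}\le1$, which is
necessary for the estimated band to contain any target law.

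The proof is in Appendix~\ref{app:valid}. Its difficulty is that the loss can be
positive even at $t=\infty$, so on some samples no threshold satisfies
\eqref{eq:threshold}. On those samples the output is $\cY$, which never
miscovers, and the loss overstates the error. We keep track of this
overstatement. What remains is bounded by a variance divided by a mean, and $c$
pays for it under every distribution.

Coverage conditional on the calibration data follows from a larger correction,
by the argument of \citet{Bates}.

\begin{prop}\label{prop:pac}
Suppose $\hat u\le K$, and replace $1+\hat u(x)+c$ in \eqref{eq:threshold} by
$(1+K)\sqrt{2n\log(1/\delta)}$. With probability at least $1-\delta$, coverage
conditional on $Z_1,\dots,Z_n$ is at least $1-\alpha-\Delta_g$.
\end{prop}

\section{Sharpness}\label{sec:sharp}

Since every anchor is valid, we are free to choose one that makes the set
small. Assume that $P_{Y\mid X=x}$ has a density $p(y\mid x)$ with respect to a
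$\sigma$-finite measure $\nu$, such as length or counting measure. The size of a
set-valued rule $C$ is $|C|=\EE_Q[\nu(C(X))]$. A randomized rule with inclusion
probabilities $\phi(x,y)$ has size $|\phi|=\EE_Q\int\phi(X,y)\,d\nu(y)$. All
members of $\cI$ share the covariate law $Q_X$, so sizes are identified.

\subsection{The least favorable distribution}

Flatten $p$ as far as the model allows:
\begin{equation}\label{eq:lfd}
q^*(y\mid x)=\med\Big\{\frac{\ell(x)}{f(x)}\,p(y\mid x),\ \lambda(x),\
\frac{u(x)}{f(x)}\,p(y\mid x)\Big\}.
\end{equation}
Here $\lambda(x)\in[0,\infty]$ is the smallest value for which
$q^*(\cdot\mid x)$ integrates to one. It exists because the integral increases
continuously from $\ell/f\le1$ to $u/f\ge1$. The law $Q^*=Q_X\times q^*$ lies in
$\cI$. Call $C$ a \emph{level rule} of $q^*$ if each $C(x)$ is
$\{y:q^*(y\mid x)\ge z(x)\}$ or $\{y:q^*(y\mid x)>z(x)\}$ for some $z(x)$.

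\begin{lemma}\label{lem:worst}
Let $m_C(x)=P(Y\notin C(x)\mid X=x)$. Then
\[
R(C):=\max_{Q'\in\cI}Q'(Y\notin C(X))=\av{\min\{u\,m_C,\ f-\ell(1-m_C)\}}.
\]
For level rules of $q^*$, the maximum is attained at $Q^*$.
\end{lemma}

The formula for $R$ restates the worst case found by JRC and \citet{DG}. For
$\beta\in(0,1)$, define
\[
\Lambda(\beta)=\inf\big\{|\phi|:\ 0\le\phi\le1,\ \EE_{Q^*}[\phi]\ge\beta\big\}.
\]
By the Neyman--Pearson lemma, the infimum is attained by a mixture of the rules
$\{q^*>z\}$ and $\{q^*\ge z\}$ for a constant $z>0$. Thus $\Lambda(\beta)\le1/z$
is finite. The function $\Lambda$ is nondecreasing and convex, hence continuous.

\begin{theorem}\label{thm:lower}
Consider any procedure, possibly randomized, that uses any fixed number of
observed units. Each of the following implies $\EE|\hat C|\ge\Lambda(1-\alpha)$.
\begin{enumerate}
\item[(a)] Its coverage is at least $1-\alpha$ for every $Q'\in\cI$.
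\item[(b)] The law of $X$ has no atoms, and, with the functions $\ell,u$ held
fixed, coverage is at least $1-\alpha$ in every \emph{unconfounded}
super-population whose ratio $f$ lies between $\ell$ and $u$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}. Part~(b) shows that the
bound survives even if confounding is assumed away, as long as the propensity
score is known only through the band. It is a quantitative counterpart of the
impossibility result of \citet{YKT} for an unknown covariate shift.

\subsection{Learning the anchor}

We use three independent folds of $n$ units each, for training, tuning and
calibration. The training fold supplies a positive conditional density $\hat p$
and functions $0<\hat\ell\le\hat f\le\hat u\le K$. The latter are obtained by
inserting an estimated propensity score, bounded away from $0$ and $1$, into
Section~\ref{sec:model}.

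The anchor should select the smaller of the two terms in
Lemma~\ref{lem:worst}. Let $C_t(x)=\{y:V(x,y)\le t\}$, and put
\begin{equation}\label{eq:gt}
\hat m_t(x)=\int\ind\{V(x,y)>t\}\,\hat p(y\mid x)\,d\nu(y),\qquad
g_t=\ind\big\{\hat u\,\hat m_t>\hat f-\hat\ell(1-\hat m_t)\big\}.
\end{equation}
The tuning fold chooses among these anchors.

\begin{algorithm}[ht]
\caption{Anchored conformal prediction with a learned anchor}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Tuning and calibration folds, $\hat\ell,\hat f,\hat u,\hat p$, bound
$K$, score $V$, level $\alpha$, test covariate $x$.
\STATE Let $\hat H(t)$ be the average of $L(Z_i;t,g_t)$ over the tuning fold.
\STATE Set $\eta=(\log n)/\sqrt n$ and $t_0=\inf\{t:\hat H(t)\le-2\eta\}$.
\ENSURE The output of Algorithm~\ref{alg:main} on the calibration fold with
anchor $g_{t_0}$.
\end{algorithmic}
\end{algorithm}

Any score may be used. To minimize size, let $\hat q$ be \eqref{eq:lfd} computed
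from $(\hat\ell,\hat f,\hat u,\hat p)$, and take
\begin{equation}\label{eq:score}
V(x,y)=-\log\hat q(y\mid x)+\xi/n.
\end{equation}
Here $\xi$ is an independent uniform variable on $[0,1]$, drawn for each unit to
break ties. We treat it as an extra coordinate of $X$, which changes neither
$q^*$ nor $\Lambda$.

\subsection{Theoretical guarantee}

We condition on the training fold. With
$\tau(x)=\frac12\int|\hat p-p|(y\mid x)\,d\nu(y)$, define
\[
\varepsilon=\av{|\hat\ell-\ell|+|\hat u-u|+2|\hat f-f|+\hat u\,\tau},\qquad
\rho=\varepsilon+\frac{3\log n}{s\sqrt n}.
\]

\begin{theorem}\label{thm:sharp}
There is $n_0=n_0(K,\alpha)$ such that Algorithm~\ref{alg:learn} has the
following properties for $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $V(X,Y)$ has no atoms under $P$, the infimum over $\cI$ of the
marginal coverage lies in
\[
[\,1-\alpha-\varepsilon,\ 1-\alpha+\rho+1/n\,].
\]
If $\hat\ell\le\ell$ and $\hat u\ge u$, it is at least $1-\alpha$ for all $n$,
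$V$, $\hat f$ and $\hat p$.
\item[(b)] Take the score \eqref{eq:score}. If $3\rho<\alpha$, then with
probability at least $1-1/n$,
\[
|\hat C|\le e^{1/n}\Lambda(1-\alpha+3\rho).
\]
If $\nu(\cY)<\infty$, then for any value of $\rho$,
\begin{equation}\label{eq:oracle}
\EE|\hat C|\le\Lambda(1-\alpha)+3\nu(\cY)\Big(\frac\rho\alpha+\frac1n\Big).
\end{equation}
\end{enumerate}
The upper bounds on coverage and size also hold for the variant in
Proposition~\ref{prop:pac}, with $n_0=n_0(K,\alpha,\delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Suppose the propensity score is known
and bounded away from zero. Coverage is then at least $1-\alpha$ however poor
$\hat p$ may be. If $\hat p$ is consistent in integrated total variation, the
procedure is also asymptotically sharp and attains the lower bound of
Theorem~\ref{thm:lower}. For Euclidean data, partitioning estimates are
consistent in this sense without smoothness assumptions \citep{GK}. They can be
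made positive by mixing in a fixed positive density with vanishing weight.

The rate given by \eqref{eq:oracle} cannot be improved in general, even with
three possible outcomes.

\begin{prop}\label{prop:rate}
Let $X$ be uniform on $[0,1]^d$, $e\equiv1/2$, $S=1-T$, and $\cY=\{1,2,3\}$ with
counting measure. Fix $\Gamma\ge1$, $\alpha\le1/4$ and $\gamma\in(0,1]$. Let
$\mathcal H$ be the set of $p$ with $|p(y\mid x)-p(y\mid x')|\le\|x-x'\|^\gamma$
for all $x,x',y$. Then
\[
\inf_{\hat C}\ \sup_{p\in\mathcal H}\ \big\{\EE|\hat C|-\Lambda(1-\alpha)\big\}
\asymp n^{-\gamma/(2\gamma+d)},
\]
where the infimum is over procedures that use $3n$ units and have coverage at
least $1-\alpha$ for all $p\in\mathcal H$ and $Q'\in\cI$.
Algorithm~\ref{alg:learn} attains this rate and remains valid outside
$\mathcal H$.
\end{prop}

\section{Sensitivity analysis of ITEs}\label{sec:ite}

Take real outcomes, Lebesgue measure $\nu$, a known propensity score and a
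control test unit, so that $S=1-T$. Treated units are handled symmetrically.

\paragraph{Prediction sets.}
The translate $\hat C_\Gamma(X_{n+1})-Y_{n+1}(0)$ covers the ITE with probability
at least $1-\alpha$, and has the same length as $\hat C_\Gamma(X_{n+1})$. No other
use of $Y_{n+1}(0)$ can beat $\Lambda(1-\alpha)$. In the super-population built
from $Q^*$ in Section~\ref{sec:model}, $Y(0)$ is independent of $(T,Y)$ given
$X$. It therefore acts only as a source of randomization, which
Theorem~\ref{thm:lower}(a) allows.

\paragraph{$\Gamma$-values.}
For a null set $C_0\subset\mathbb R$, let $\hat\Gamma$ be the infimum of those
$\Gamma\ge1$ for which the ITE set meets $C_0$. Suppose the model holds at
strength $\Gamma^*$. If the ITE lies in $C_0$ and $\hat\Gamma>\Gamma^*$, then the
set at $\Gamma^*$ misses the ITE. Hence
\[
\PP\big(Y_{n+1}(1)-Y_{n+1}(0)\in C_0,\ \hat\Gamma>\Gamma^*\mid T_{n+1}=0\big)
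\le\alpha.
\]
This is the error control of JRC. With this definition of $\hat\Gamma$ the sets
need not be nested, so the anchor and the score may depend on $\Gamma$.

To see the scale of the gain, fix a score and compare the population versions
of the two rules, writing $m_t=m_{C_t}$. The condition $\EE_P[J_1(t)]\le0$ reads
$\{\alpha+(1-\alpha)\Gamma^2\}\av{fm_t}\le\alpha$, while
$R(C_t)\le\Gamma\av{fm_t}$. A threshold that the marginal rule of JRC certifies
at strength $\Gamma$ is thus valid at strength $\alpha+(1-\alpha)\Gamma^2$. For
$\alpha=0.1$, strength $2$ becomes at least $3.7$ and strength $5$ at least
$22.6$. Their PAC rule recovers this part of the gain in the limit. The further
gain in Section~\ref{sec:example} needs an anchor that varies with $x$.

\section{Discussion}

Finite-sample validity under the marginal sensitivity model costs nothing to
first order in size, provided the calibration step uses the covariates of both
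arms. Several questions remain. Our guarantees are marginal, and the smallest
sets may cover poorly at hard covariate values. The error $\Delta_g$ is in
general of first order in the propensity error. When both outcomes of the test
unit are missing, our sets can be combined by a union bound, but we do not claim
that the result is optimal. Finally, the sets are valid under Rosenbaum's model,
which is contained in the marginal one, but need not be sharp there.

\appendix
\section{Technical proofs}\label{app}

We first record the argument of \citet{CRC} in a form that allows the
calibration constraint to be infeasible.

\begin{lemma}\label{lem:crc}
Let $L_1,\dots,L_{n+1}:[-\infty,\infty]\to\mathbb R$ be i.i.d., nonincreasing and
right-continuous, with $L_1(\infty)$ integrable. Let $c\ge0$ be a constant, let
$b\ge\sup_tL_{n+1}(t)$ be a random variable, and set
$\hat t=\inf\{t:\sum_{i\le n}L_i(t)+b+c\le0\}$. Then $L_{n+1}(\hat t)$ is
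integrable and
\[
(n+1)\,\EE L_{n+1}(\hat t)\le\EE\max\Big\{-c,\ \sum_{i\le n+1}L_i(\infty)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\tilde t=\inf\{t:\sum_{i\le n+1}L_i(t)\le-c\}$. Then $\tilde t\le\hat t$, so
$L_{n+1}(\infty)\le L_{n+1}(\hat t)\le L_{n+1}(\tilde t)$. Since $\tilde t$ is
symmetric in the $n+1$ functions,
$(n+1)\EE L_{n+1}(\tilde t)=\EE\sum_{i\le n+1}L_i(\tilde t)$. If $\tilde t<\infty$,
the sum is at most $-c$ by right-continuity. Otherwise it equals
$\sum_{i\le n+1}L_i(\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

If $\av{\hat\ell}=\infty$, only $a=0$ gives a finite value. Then
$\Delta^*=1-\alpha$ and $\hat\Delta=\infty$, and there is nothing to prove. Assume
$\av{\hat\ell}<\infty$.

\paragraph{Part (a).}
Let $\psi(x,y)$ be the probability that $y\notin\hat C^{\rm JRC}(x)$. Apply
Lemma~\ref{lem:crc} to the $J_i$, with an extra draw from $P$,
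$b=(1-\alpha)\hat u(X_{n+1})$ and $c=0$. As $J_i(\infty)\le0$, we get
$\av{(1-\alpha)\hat u\psi-\alpha\hat\ell(1-\psi)}\le0$. For any $a\ge0$, therefore,
\[
\EE_Q[\psi]-\alpha=\av{(1-\alpha)w\psi-\alpha w(1-\psi)}
\le\av{(1-\alpha)(w-a\hat u)\psi+\alpha(a\hat\ell-w)(1-\psi)}.
\]
The last integrand is a convex combination of the two terms in the definition of
$\Delta^*$, so it is at most their maximum.

\paragraph{Part (b).}
Let $w'=\med\{\hat\ell,w,\hat u\}$ and $z=\av{w'}\ge\av{\hat\ell}$, and take
$a=1/z$. The integrand defining $\Delta^*$ is at most
$\alpha(aw'-w)_++(1-\alpha)(w-aw')_+$. The two positive parts have the same
integral, because $\av{aw'}=\av w=1$. If $z\ge1$, then
$(aw'-w)_+\le a(w'-w)_+$, so this integral is at most $A/z$. If $z<1$, then
$\av{\hat\ell}<1$ and $(w-aw')_+\le(w-w')_+$, so it is at most $B$. This proves
the first inequality, and the second is immediate. For the third, bound the
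norms in \eqref{eq:oldgap} from below by $L_1$ norms and use
$\EE_P[1/\hat\ell]\ge1/\EE_P[\hat\ell]$.

\paragraph{Part (c).}
Put $v=(1-\alpha)\hat u+\alpha\hat\ell$. The measure $v\,dP$ is finite and has no
atoms, and $0<\alpha\av{\hat\ell}<\av v$. So there are $a\ge0$ and a set $E$ with
\[
\{w>av\}\subseteq E\subseteq\{w\ge av\},\qquad \av{v\ind_E}=\alpha\av{\hat\ell}.
\]
For this $a$, the integrand defining $\Delta^*$ equals
$\alpha(a\hat\ell-w)+(w-av)\ind_E$. Its integral is $Q(E)-\alpha$, whence
$Q(E)\ge\alpha+\Delta^*$.

Choose $E'\subset E$ with $P(E\setminus E')>0$ and $Q(E\setminus E')$ arbitrarily
small, and let $V=\ind_{E'}$. Then
$\EE_P[J_1(0)]=\EE_P[v\ind_{E'}-\alpha\hat\ell]<0$. By the law of large numbers,
for each $x$ we have $\hat t(x)\le0$ with probability tending to one. The lower
limit of the miscoverage is thus at least $Q(E')$. Together with (a), this
proves (c).\qed

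\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

Write $N=n+1$ and $L_i(t)=L(Z_i;t,g)$. Define
\[
D_i=-L_i(\infty)=S_i(\alpha-g(X_i))+T_i\,g(X_i)\hat\ell(X_i),\qquad
D=\sum_{i\le N}D_i,\qquad \kappa=s\av{g(w-\hat\ell)}.
\]
By \eqref{eq:basic}, $\EE D_1=\alpha s-\kappa$. Also
$-(1-\alpha)S_i\le D_i\le\alpha+K$, and the definition of $\Delta_g$ gives
$s\Delta_g\ge\kappa_-$.

\paragraph{Step 1: exchangeability.}
Lemma~\ref{lem:crc} with $b=1+\hat u(X_N)$ yields
\begin{equation}\label{eq:step1}
N\,\EE L_N(\hat t(X_N))\le-\EE\min(c,D).
\end{equation}

\paragraph{Step 2: from loss to miscoverage.}
Let $t(\cdot)$ be a fixed threshold function with integrable loss, and let
$\psi(x,y)=\ind\{V(x,y)>t(x)\}$. By \eqref{eq:basic},
$\EE[S(\psi-g)]=s\av{w(1-g)\psi-wg(1-\psi)}$. Comparing with \eqref{eq:loss},
\begin{equation}\label{eq:identity}
\EE[S(\psi-\alpha)]=\EE L(Z;t(X),g)
+s\av{(1-g)(w-\hat u)\psi+g(\hat\ell-w)(1-\psi)}.
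\end{equation}
The last term is at most $s\Delta_g$, and it equals $-\kappa$ when $\psi\equiv0$.

Let $F=\{\sum_{i\le n}D_i<c+1\}$, an event determined by the calibration data.
On $F$ no threshold satisfies \eqref{eq:threshold} at any $x$, so $\psi\equiv0$.
Moreover $\{D<c\}\subseteq F$, because $D_N\ge-1$. Put
$\psi_N=\ind\{Y_N\notin\hat C(X_N)\}$ and $W=D+N\kappa_+$. Apply
\eqref{eq:identity} conditionally on the calibration data, and use
\eqref{eq:step1} and $\kappa+s\Delta_g\ge\kappa_+$:
\begin{align}
\EE[S_N(\psi_N-\alpha)]
&\le-\tfrac1N\EE\min(c,D)-\kappa\,\PP(F)+s\Delta_g\,\PP(F^c)\notag\\
&\le s\Delta_g-\tfrac1N\EE\big[\min(c,D)+N\kappa_+\ind\{D<c\}\big]\notag\\
&\le s\Delta_g-\tfrac1N\EE\min(c,W).\label{eq:step2}
\end{align}
The last line holds because the bracket equals $c$ when $D\ge c$ and $W$ when
$D<c$.

\paragraph{Step 3: a moment bound.}
The mean of $W$ is $\mu=N(\alpha s+\kappa_-)>0$. From the range of $D_1$,
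\[
D_1^2\le(\alpha+K)(D_1)_++(1-\alpha)(D_1)_-=(\alpha+K)D_1+(1+K)(D_1)_-.
\]
We have $\EE D_1\le\alpha s+\kappa_-$ and $\EE(D_1)_-\le(1-\alpha)s$, so
$\EE D_1^2\le(1+K)(s+\kappa_-)$. Consequently
\[
\Var(W)\le N(1+K)(s+\kappa_-)\le(1+K)\mu/\alpha=4c\mu.
\]
As in \citet{Scarf}, the Cauchy--Schwarz inequality now gives
\[
2\,\EE\min(c,W)=c+\mu-\EE|W-c|\ge c+\mu-\sqrt{(\mu-c)^2+4c\mu}=0.
\]
Insert this in \eqref{eq:step2} and divide by $s$.\qed

\subsection{Proof of Proposition~\ref{prop:pac}}

The threshold $\hat t$ no longer depends on $x$. Let $h(t)=\EE L(Z;t,g)$, which
is nonincreasing and right-continuous, and let $t^*=\inf\{t:h(t)\le0\}$. Since
$|L|\le1+K$, Hoeffding's inequality gives $\PP(\hat t\le t)\le\delta$ for each
$t<t^*$. Letting $t\uparrow t^*$ shows that $\PP(\hat t<t^*)\le\delta$. If
$\hat t\ge t^*$, then either $\hat t=\infty$ and coverage is one, or
$h(\hat t)\le0$ and the claim follows from \eqref{eq:identity}.\qed

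\subsection{Proofs of Lemma~\ref{lem:worst} and
Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
Fix $x$, and write $m=m_C(x)$ and $h=\min\{um,f-\ell(1-m)\}$. For any $w'$ as in
the definition of $\cI$,
\[
\EE_P[w'\ind\{Y\notin C\}\mid x]=f-\EE_P[w'\ind\{Y\in C\}\mid x].
\]
The left side is at most $um$ and the right side at most $f-\ell(1-m)$, so both
are at most $h$. If $m\in\{0,1\}$, then $w'=f$ attains $h$. Otherwise take
$w'=h/m$ off $C(x)$ and $w'=(f-h)/(1-m)$ on $C(x)$. Both values lie in
$[\ell,u]$, by the definition of $h$ and because $h\ge fm$. This proves the
formula.

For a level rule, either $q^*>\lambda$ throughout $C(x)$, or $q^*<\lambda$
throughout its complement. In the first case $q^*=\ell p/f$ on $C(x)$, so
$f\,Q^*(Y\notin C\mid x)=f-\ell(1-m)$. In the second $q^*=up/f$ off $C(x)$, so
$f\,Q^*(Y\notin C\mid x)=um$. This quantity is at most $h$, so it equals $h$.
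\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\PP^*$ be the super-population built from $Q^*$ in Section~\ref{sec:model}.
It generates the same observed data as $\PP$, so
$\phi(x,y)=\PP(y\in\hat C(x))$ is the same under both. If the procedure is valid
under $\PP^*$, then $\EE_{Q^*}[\phi]\ge1-\alpha$, and
$\EE|\hat C|=|\phi|\ge\Lambda(1-\alpha)$. This proves (a).

For (b), we deduce validity under $\PP^*$ by the resampling device of
\citet{Barber}. Draw $M$ independent copies of $(X,Y,Y(0))$ from $\PP^*$. Their
covariates are almost surely distinct. Let $\PP_M$ pick one copy uniformly and
draw $T$ from its conditional law under $\PP^*$. Under $\PP_M$ both outcomes are
functions of $X$, so there is no confounding. Its ratio $f$ at a sampled
covariate is the weight $w$ of $\PP^*$ at that copy, which lies in $[\ell,u]$.
Hence $G=S_{\rm test}(\ind\{Y_{\rm test}\notin\hat C(X_{\rm test})\}-\alpha)$ has
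nonpositive mean under $\PP_M$.

Now average over the $M$ copies. Given that the sample and the test unit pick
distinct copies, they are i.i.d.\ from $\PP^*$. This event has probability
tending to one as $M\to\infty$, and $|G|\le1$. So $G$ has nonpositive mean under
$\PP^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For the lower bounds on coverage, condition on the tuning fold and apply
Theorem~\ref{thm:valid} to the super-population of each $Q'\in\cI$. There
$\Delta_g\le\av{(\hat\ell-\ell)_++(u-\hat u)_+}\le\varepsilon$.

For the upper bounds we may assume $\rho<\alpha$, as they are otherwise trivial.
Note that the score \eqref{eq:score} has no atoms. For any score without atoms,
Lemma~\ref{lem:worst} and dominated convergence show that $t\mapsto R(C_t)$
decreases continuously from $1$ to $0$. Hence
\[
\bar t=\max\{t:R(C_t)\ge\alpha-\rho\}
\]
is finite, and it depends only on the training fold.

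\paragraph{Step 1: the plug-in anchor is nearly optimal.}
Let $H(t)=\EE L(Z;t,g_t)$ and $m_t=m_{C_t}$. Put $a_0=\hat um_t$ and
$a_1=f-\hat\ell(1-m_t)$. Then $H(t)/s+\alpha=\av{(1-g_t)a_0+g_ta_1}$. The anchor
$g_t$ chooses between $a_0$ and $a_1$ by the sign of an estimate of $a_0-a_1$.
The error of this estimate is at most $\hat u\tau+|\hat f-f|$, so the chosen term
exceeds $\min(a_0,a_1)$ by at most that amount. Replacing $(\hat\ell,\hat u)$ by
$(\ell,u)$ changes the minimum by at most $|\hat\ell-\ell|+|\hat u-u|$. Therefore
\begin{equation}\label{eq:H}
H(t)\le s\,\{R(C_t)+\varepsilon-\alpha\}\qquad\text{for all }t.
\end{equation}

\paragraph{Step 2: $\hat C\subseteq C_{\bar t}$ with probability at least $1-1/n$.}
With $\psi_t=\ind\{V>t\}$,
\[
L(Z;t,g_t)=-\alpha S+Sg_t-T\hat\ell g_t+T\hat u\psi_t-T(\hat u-\hat\ell)g_t\psi_t.
\]
The indicators $g_t$, $\psi_t$ and $g_t\psi_t$ are nonincreasing and
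right-continuous in $t$. Up to sign, each of the five terms is thus a weight in
$[0,1+K]$ times the indicator of a nested family of sets. After symmetrization
and sorting, the supremum of its empirical process is a maximum of Rademacher
partial sums. Doob's inequality then bounds its expected uniform deviation by
$4(1+K)/\sqrt n$. So $\EE\sup_t|\hat H-H|\le20(1+K)/\sqrt n$, which is at most
$\eta/2$ for large $n$. As $|L|\le1+K$, the bounded differences inequality gives
\begin{equation}\label{eq:tail}
\PP\Big(\sup_t|\hat H(t)-H(t)|>\eta\Big)
\le\exp\Big(-\frac{(\log n)^2}{8(1+K)^2}\Big)\le\frac1{2n}
\end{equation}
for $n\ge n_0$.

Suppose $\sup_t|\hat H-H|\le\eta$. For $t>\bar t$, \eqref{eq:H} gives
$H(t)<-3\eta$, and so $\hat H(t)<-2\eta$. Thus $t_0\le\bar t$. By
right-continuity $\hat H(t_0)\le-2\eta$, whence $H(t_0)\le-\eta$. Condition on the
tuning fold. By Hoeffding's inequality, the calibration sum
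$\sum_iL(Z_i;t_0,g_{t_0})$ is at most $-n\eta/2$, except on an event whose
probability obeys the bound in \eqref{eq:tail}. For $n\ge n_0$, the number
$n\eta/2$ exceeds the correction $1+K+c$, or that of Proposition~\ref{prop:pac}
if it is used. Then $\hat t(x)\le t_0\le\bar t$ for all $x$, as claimed.

Under a law $Q'\in\cI$ attaining $R(C_{\bar t})$, the marginal coverage is
therefore at most $1-\alpha+\rho+1/n$. This proves (a).

\paragraph{Step 3: the size of $C_{\bar t}$.}
Take the score \eqref{eq:score}, and let $\hat Q=Q_X\times\hat q$. For a rule
$C$, let $\hat m_C$ be its conditional miscoverage under $\hat p$, and put
\[
\hat h_C=\min\{\hat u\hat m_C,\ \hat f-\hat\ell(1-\hat m_C)\},\qquad
\hat R(C)=\av{(f/\hat f)\,\hat h_C}.
\]
The proof of Lemma~\ref{lem:worst}, applied to the estimates, shows that
$\hat Q(Y\notin C(X))\le\hat R(C)$, with equality for level rules of $\hat q$.
Since $0\le\hat h_C\le\hat f$, dropping the factor $f/\hat f$ changes the
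integrand by at most $|\hat f-f|$. Removing the hats from $\hat h_C$ changes it
by at most $\hat u\tau+|\hat\ell-\ell|+|\hat u-u|+|\hat f-f|$. Hence
$|\hat R(C)-R(C)|\le\varepsilon$ for every $C$.

Let $\beta=1-\alpha+3\rho<1$, and let $\phi$ attain $\Lambda(\beta)$. It is a
mixture of two level rules of $q^*$, and each of them satisfies
\[
\hat Q(Y\notin C(X))\le R(C)+\varepsilon=Q^*(Y\notin C(X))+\varepsilon.
\]
So $\EE_{\hat Q}[\phi]\ge\beta-\varepsilon$. Let $\chi$ be the indicator of
$C_{\bar t}$, which is a level rule of $\hat q$. Using $\varepsilon\le\rho$,
\[
\EE_{\hat Q}[\chi]=1-\hat R(C_{\bar t})\le1-\alpha+\rho+\varepsilon
\le\beta-\varepsilon\le\EE_{\hat Q}[\phi].
\]
With $z=e^{-\bar t}$, we have $\hat q\ge z$ where $\chi=1$ and
$\hat q\le ze^{1/n}$ where $\chi=0$. In terms of sizes,
\[
z\,|\chi(1-\phi)|\le\EE_{\hat Q}[\chi(1-\phi)]\le\EE_{\hat Q}[(1-\chi)\phi]
\le ze^{1/n}\,|(1-\chi)\phi|.
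\]
Dividing by $z$ and adding $|\chi\phi|$ gives
$|C_{\bar t}|\le e^{1/n}\Lambda(\beta)$. With Step~2, this proves the first claim
in (b).

\paragraph{Step 4: expected size.}
If $3\rho\ge\alpha$, then \eqref{eq:oracle} follows from $|\hat C|\le\nu(\cY)$.
Otherwise, convexity and $0\le\Lambda\le\nu(\cY)$ give
$\Lambda(1-\alpha+3\rho)\le\Lambda(1-\alpha)+3\rho\,\nu(\cY)/\alpha$. The factor
$e^{1/n}$ adds at most $2\nu(\cY)/n$, and the exceptional event at most
$\nu(\cY)/n$.\qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Here $f=1$, $\ell=1/\Gamma$ and $u=\Gamma$ are known. Partition $[0,1]^d$ into
cubes $I_j$ of side $1/k$, where $k=\lceil n^{1/(2\gamma+d)}\rceil$.

\paragraph{Upper bound.}
In each cube, let $\hat p$ be the label frequencies among the treated training
units, with one added to each count. The usual bias--variance bound gives
$\EE\varepsilon=O(k^{-\gamma}+\sqrt{k^d/n})=O(n^{-\gamma/(2\gamma+d)})$ uniformly
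over $\mathcal H$. Now average \eqref{eq:oracle} over the training fold.

\paragraph{Lower bound.}
We use Assouad's method. For signs $\sigma=(\sigma_j)$, let
$\theta_\sigma(x)=\frac18\sigma_j\operatorname{dist}(x,\partial I_j)^\gamma$ on
$I_j$. The number $\bar\theta=\int|\theta_\sigma|\,dx\asymp k^{-\gamma}$ does not
depend on $\sigma$. Take
\[
p_\sigma=\Big(1-\frac{2\alpha}\Gamma,\ \frac\alpha\Gamma(1+\theta_\sigma),\
\frac\alpha\Gamma(1-\theta_\sigma)\Big)\in\mathcal H.
\]
Since $\alpha\le1/4$, we have $\alpha(1\pm\theta_\sigma)\le1-2\alpha$ and
$(1-2\alpha/\Gamma)/\Gamma\le1-2\alpha\le\Gamma-2\alpha$. So the value
$1-2\alpha$ normalizes \eqref{eq:lfd}, and
$q^*_\sigma=(1-2\alpha,\ \alpha(1+\theta_\sigma),\ \alpha(1-\theta_\sigma))$.

Consider the rule that always includes label $1$, and includes the likelier of
labels $2$ and $3$ with probability $1/(1+\bar\theta)$. Its coverage under
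$Q^*_\sigma$ is $1-\alpha$. Hence
$\Lambda(1-\alpha)\le1+1/(1+\bar\theta)\le2-\bar\theta/2$.

Let $\phi^\sigma_y(x)$ be the inclusion probabilities of a valid procedure under
$p_\sigma$. Validity at $Q^*_\sigma$ and the inequality
$(1-2\alpha)\phi_1^\sigma\le1-3\alpha+\alpha\phi_1^\sigma$ give
\[
\EE_\sigma|\hat C|\ge2-\int\theta_\sigma\,(\phi^\sigma_2-\phi^\sigma_3)\,dx.
\]
Flipping one sign changes the law of a unit by at most $k^{-2\gamma-d}/32$ in
$\chi^2$-divergence. The Kullback--Leibler divergence for $3n$ units is then at
most $3/32$, so the total variation distance is at most $1/4$ by Pinsker's
inequality. Now $\phi_2^\sigma(x)-\phi_3^\sigma(x)$ is the mean of a variable in
$[-1,1]$. The average over $\sigma$ of
$\sigma_j\{\phi_2^\sigma(x)-\phi_3^\sigma(x)\}$ is therefore at most $1/4$. So
the average of $\EE_\sigma|\hat C|$ is at least $2-\bar\theta/4$, and for some
$\sigma$ the excess size is at least
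$\bar\theta/4\asymp n^{-\gamma/(2\gamma+d)}$.\qed

\end{document}
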